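\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\subset}{\subseteq}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sm}{\setminus}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Keep}{\mathrm{Keep}}
\newcommand{\embolden}[1]{\textbf{#1}}

\begin{document}

\title[Noise Stability and Spoilers of Instant Runoff Voting]{Noise Stability and Spoilers of Instant Runoff Voting under Impartial Culture}
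\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study instant runoff voting with $k$ candidates and independent, uniformly random complete rankings, in the limit of many voters. If each ballot is resampled with a fixed probability $\epsilon>0$, we show that the winner is preserved with probability $k^{-\alpha(1-\epsilon)+o(1)}$, where $1+\alpha$ is the persistence exponent of an explicit pair of Gaussian processes. Unlike the corresponding exponent for Borda count, $\alpha$ does not vanish with the noise: $(4-\pi)/(4+\pi)\leq\alpha(1)\leq1/\pi$.

The same exponent counts spoilers. The expected number of candidates whose withdrawal leaves the winner unchanged is $k^{1-\alpha(1)+o(1)}$, so almost every candidate is a spoiler. We also locate the onset of instability: the probability that resampling changes the winner has order $\min(1,\sqrt{\epsilon k^{3}})$, uniformly in $k$ and $\epsilon$.
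\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Can a small accident change the winner of an election? A few ballots may be recorded incorrectly, or a losing candidate may withdraw. One would like a voting method to ignore such events most of the time.

The first kind of accident is measured by noise stability. Each ballot is independently replaced, with probability $\epsilon=1-\rho$, by a uniformly random ballot, and one asks how often the winner stays the same. For two candidates, majority is asymptotically the most stable balanced method with small influences \cite{moo}. Heilman \cite{h22} brought the question to ranked ballots. He showed that Borda count has the same limiting noise stability as plurality. For fixed $0<\rho<1$ and $k\to\infty$ candidates, this value is \cite{kkmo}
\begin{equation}\label{borda}
k^{-\frac{1-\rho}{1+\rho}+o(1)}.
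\end{equation}

The method called ``ranked choice voting'' in American elections is Instant Runoff Voting (IRV), which repeatedly eliminates the candidate with the fewest top votes among those remaining. It is mentioned in \cite{h22} as a natural first guess for the stablest method that never elects a Condorcet loser. Simulations there with three and four candidates found it somewhat less stable than Borda count. We determine the analogue of \eqref{borda} for IRV.

\begin{theorem}[\embolden{Noise Stability Exponent, Informal Version}]\label{inf1}
Consider an IRV election with $k$ candidates, under the following assumptions:
\begin{itemize}
\item[(i)] The ballots are independent, uniformly random complete rankings (impartial culture).
\item[(ii)] The number $n$ of voters tends to infinity before $k$ does.
\end{itemize}
There is a continuous function $\alpha\colon[0,1]\to(0,1]$, given in Definition \ref{alphadef}, with the following property. If $1-\epsilon\to\rho$ and $\epsilon\geq k^{-3}(\log k)^{10}$, then the winner is preserved with probability $k^{-\alpha(\rho)+o(1)}$. Moreover,
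\begin{equation}\label{bounds}
\alpha(\rho)\geq\frac{4-\pi\rho}{4+\pi\rho},\qquad \alpha(1)\leq\frac1\pi.
\end{equation}
\end{theorem}

So, for each fixed $0<\epsilon<1$, IRV is less stable than Borda count by a power of $k$. The gap remains as $\epsilon\to0$, since $\alpha(1)>0.12$. By \eqref{borda} and \eqref{bounds}, resampling a fraction $k^{-2.9}$ of the ballots costs IRV at least as much, in the exponent, as resampling $21\%$ of them costs Borda count.

The second kind of accident is the spoiler effect. A losing candidate is a \textbf{spoiler} if deleting that candidate from all ballots changes the winner. Avoiding spoilers is a common argument for replacing plurality by IRV.

\begin{theorem}[\embolden{Almost Every Candidate is a Spoiler, Informal Version}]\label{inf2}
Under assumptions (i) and (ii), the expected number of candidates whose withdrawal leaves the IRV winner unchanged is $k^{1-\alpha(1)+o(1)}$. For large $k$ it lies between $k^{0.68}$ and $k^{0.88}$.
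\end{theorem}

In the same model, almost no candidate is a spoiler for plurality. Indeed, by Lemma \ref{clt}, a withdrawal acts on the other plurality scores as noise with correlation $\sqrt{1-1/k}$.

The power $k^{-3}$ in Theorem \ref{inf1} cannot be improved.

\begin{theorem}[\embolden{Threshold, Informal Version}]\label{inf3}
Under assumptions (i) and (ii), the probability that resampling changes the IRV winner is within absolute constant factors of $\min(1,\sqrt{\epsilon k^3})$. It tends to $1$ if $\epsilon k^3\to\infty$.
\end{theorem}

In Theorems \ref{inf1} and \ref{inf2}, assumption (ii) can be replaced by $n\geq k^{50}$ (Proposition \ref{finite}).

The proofs compare two counts of the election. In the Gaussian limit, the candidates become exactly independent samples of one random function on subsets of $\{1,\ldots,k\}$. We use this to show that $d$ disagreements between the counts, each lasting about $s\geq d$ rounds, create at least a constant multiple of $\sqrt{ds}$ longer ones. The counts therefore soon retain nearly disjoint sets of candidates. A candidate who remains in both still has correlated scores, with covariance close to $\rho/(m+l)$ when the counts have $m$ and $l$ candidates left. This residual correlation determines $\alpha$.

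\subsection{Related Work}

Dummett \cite{dummett} argued that the single transferable vote behaves chaotically, and Miller \cite{miller} gave a simple example. Quas \cite{quas} studied its anomalies in a spatial model with many candidates. Profiles in which nearly all losers are spoilers are constructed, for multiwinner elections, in \cite{mw}. We know of no earlier determination of the exponents in Theorems \ref{inf1} and \ref{inf2}.

Our results concern one voting method, and they do not settle the optimization problems of \cite{h22}. For the underlying Plurality is Stablest Conjecture, see \cite{h26}, which treats three candidates with $-1/2\leq\rho\leq2/5$, and \cite{lu}, which gives counterexamples with many candidates.

Several of our tools have precedents. Lemma \ref{blocks} adapts Tukey's statistically equivalent blocks \cite{tukey}. A single count is a Brownian particle system with removals, of the kind studied by Klump \cite{klump}, and comparisons such as \eqref{sandwich} are standard for these systems \cite{dfps}. Lemmas \ref{qg} and \ref{profile} are analogues of the growth and nondegeneracy estimates for obstacle problems \cite{caff}.

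\section{Instant Runoff Voting}

Let $k\geq3$ and $[k]=\{1,\ldots,k\}$. The letters $c,C$ denote positive constants, absolute unless a dependence is indicated. An event is \textbf{overwhelmingly likely} if it fails with probability $O(k^{-A})$ for every $A$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

\begin{definition}[\embolden{Instant Runoff Voting}]
The \textbf{tally} of $i\in S\subset[k]$ is the number of ballots ranking $i$ above the rest of $S$. Let $S_k=[k]$, and obtain $S_{m-1}$ from $S_m$ by deleting a candidate with the smallest tally in $S_m$, breaking ties arbitrarily. The winner is the member of $S_1$. We call $(S_m)$ the \textbf{count} and $m$ the \textbf{stage}. Stages decrease as the count proceeds.
\end{definition}

For $n$ independent uniform ballots, let $\Stab_{k,n}(\epsilon)$ be the probability that resampling preserves the winner. Let $\Keep_{k,n}$ be the probability that deleting candidate $k$ preserves the winner. Their limits as $n\to\infty$ are denoted $\Stab_k(\epsilon)$ and $\Keep_k$.

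\begin{definition}[\embolden{The Exponent}]\label{alphadef}
For $0\leq\rho<4/\pi$, let $(U_t,U'_t)_{t\in\R}$ be the continuous centered Gaussian process with
$$\E U_sU_t=\E U'_sU'_t=e^{-|s-t|/2},\qquad \E U_sU'_t=\frac{\rho}{2\cosh((s-t)/2)}.$$
Define
$$\theta(\rho,a)=-\lim_{T\to\infty}\frac1T\log\P\big(U_t>a,\ U'_t>a,\ \forall\,t\in[0,T]\big),\qquad \alpha(\rho)=\theta(\rho,1)-1.$$
\end{definition}

Lemma \ref{alpha} justifies this definition and proves \eqref{bounds}. The formal version of Theorems \ref{inf1}--\ref{inf3} is as follows.

\begin{theorem}[\embolden{Main Theorem}]\label{main}
\hfill
\begin{itemize}
\item[(a)] If $k^{-3}(\log k)^{10}\leq\epsilon_k\leq1$ for large $k$ and $1-\epsilon_k\to\rho_0$, then $\Stab_k(\epsilon_k)=k^{-\alpha(\rho_0)+o(1)}$.
\item[(b)] $\Keep_k=k^{-\alpha(1)+o(1)}$.
\item[(c)] For all $k\geq3$ and $0\leq\epsilon\leq1$, we have $c\min(1,\sqrt{\epsilon k^3})\leq1-\Stab_k(\epsilon)\leq C\sqrt{\epsilon k^3}$. If $\epsilon_kk^3\to\infty$, then $\Stab_k(\epsilon_k)\to0$.
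\end{itemize}
\end{theorem}

We use four classical facts.
\begin{itemize}
\item Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem, see \cite{bl}).
\item Conditioning a Gaussian vector on a convex set does not increase the variance of a linear functional \cite{bl}.
\item For a centered Gaussian vector $\xi$ with given variances, $\P(\xi_i>a_i,\ \forall\,i)$ is nondecreasing in the covariances (Slepian's inequality \cite{slepian}).
\item If $V,V'$ are $t$-correlated copies of a Gaussian process, $0\leq t\leq1$, and $0\leq h\leq1$, then $\E h(V)h(V')$ is a power series in $t$ with nonnegative coefficients. By hypercontractivity it is at most $(\E h(V))^{2/(1+t)}$ \cite[Chapter 11]{od}.
\end{itemize}

\subsection{The Gaussian Limit}

For $B\subsetneq[k]$ let $w(B)=\int_0^1u^{k-|B|-1}(1-u)^{|B|}\,du$. For nonempty $S$ let $\cP(S)$ be the family of sets disjoint from $S$. Extending $w$ additively to families, the binomial theorem gives
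\begin{equation}\label{weight}
w(\cP(S))=1/|S|,\qquad \cP(S)\cap\cP(T)=\cP(S\cup T).
\end{equation}
Let $\mu$ be the law of $z=(g_B,\tilde g_B)_B$, whose coordinates are independent centered Gaussians with variances $w(B)$. We use the inner product for which $\mu$ is the standard Gaussian measure. Put $g'=\rho g+\sqrt{1-\rho^2}\,\tilde g$, write $g(\cB)=\sum_{B\in\cB}g_B$, and define
$$Y(S)=g(\cP(S)),\qquad Y'(S)=g'(\cP(S)).$$
Thus $\E Y(S)Y(T)=1/|S\cup T|$. Let $Z_1,\ldots,Z_k$ be independent with law $\mu$, and call the corresponding values $Y_i(S),Y'_i(S)$ the \textbf{scores} of candidate $i$.

\begin{lemma}[\embolden{Independent Candidates}]\label{clt}
Take all differences between two tallies in a common set $S$, for the original ballots and for the resampled ballots, and divide them by $\sqrt n$. They converge jointly in law to the corresponding differences $Y_i(S)-Y_j(S)$ and $Y'_i(S)-Y'_j(S)$.
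\end{lemma}
\begin{proof}
By conditioning on the top member of $S\cup T$, the probability that one ballot has $i$ on top of $S$ and $j$ on top of $T$ is
$$\frac1{|S\cup T|}\Big(1_{i=j}+\frac{1_{i\notin T}}{|T|}+\frac{1_{j\notin S}}{|S|}\Big).$$
The last two terms cancel after taking differences in both $i$ and $j$. Resampling multiplies the cross covariances by $\rho$. Apply the Central Limit Theorem.
\end{proof}

The limit has no ties, almost surely, so from now on we count with scores. The first count $(S_m)$ uses $Y$ and the second count $(S'_m)$ uses $Y'$. We treat two models together. In the \textbf{noise model}, $\rho=1-\epsilon$ and we put $k'=k$. In the \textbf{withdrawal model}, $\rho=1$, we put $k'=k-1$, and the second count begins by deleting candidate $k$. Then $\P(S_1=S'_1)$ equals $\Stab_k(\epsilon)$ and $\Keep_k$, respectively. Every definition and statement for the first count has a primed version.

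\section{Counting Candidates by Gaussian Measure}

Let $b_m=\min_{i\in S_m}Y_i(S_m)$ be the \textbf{cutoff} at stage $m\geq2$. In the withdrawal model, set $b'_k=-\infty$. Given the counts, define for a test point $z$
$$W_m(z)=Y(S_m),\qquad K_m=\{z\colon W_j(z)>b_j,\ \forall\,j>m\}.$$
So $S_m=\{i\colon Z_i\in K_m\}$. Under $\mu$, with the counts held fixed, $W_m$ is a Brownian motion at time $1/m$. We call $M=k\mu$ the \textbf{mass}, and write
$$M_m=M(K_m),\qquad M(m,l)=M(K_m\cap K'_l),\qquad N(m,l)=|S_m\cap S'_l|.$$
For $m\leq k$ and $l\leq k'$, let $I=S_m\cap S'_l$. Let $\cF_{m,l}$ be generated by $I$ and $(Z_i)_{i\notin I}$. Let $\cH_{m,l}$ be generated by $I$ and the coordinates indexed by $\cP(I)$ of all the $Z_i$. Each of these $\sigma$-fields determines the counts down to $S_m,S'_l$ and the regions $K_m,K'_l$, and each increases as $m$ and $l$ decrease.

\begin{lemma}\label{blocks}
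\hfill
\begin{itemize}
\item[(a)] Given $\cH_{m,l}$, the coordinates not indexed by $\cP(I)$ have their original law.
\item[(b)] Given $\cF_{m,l}$, the $Z_i$ with $i\in I$ are independent with law $\mu(\cdot\,|\,K_m\cap K'_l)$.
\item[(c)] Fix a lattice path from $(m,l)$ that decreases one coordinate by one at each step. Given $\cF_{m,l}$, one can couple the counts with $N(m,l)$ independent uniform points in $[0,M(m,l)]$ so that, at every $(a,b)$ on the path, exactly $N(a,b)$ points lie below $M(a,b)$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $I$. Run the counts down to stages $m$ and $l$ with the members of $I$ immune to elimination. This uses only $(Z_i)_{i\notin I}$, and it produces regions $\hat K,\hat K'$. Up to a null set, $S_m\cap S'_l=I$ if and only if each $i\notin I$ is eliminated in one of these counts and $Z_i\in\hat K\cap\hat K'$ for all $i\in I$. In that case the immune counts are the actual counts. This proves (b). Only scores on supersets of $I$ were used, which proves (a).

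For (c), consider a step from $(a,b)$ to $(a-1,b)$, and condition on $\cF_{a,b}$. Let $\psi(x)=-\log\mu(W_a>x\,|\,K_a\cap K'_b)$. By (b), the values $\psi(Y_i(S_a))$, $i\in S_a\cap S'_b$, are independent standard exponentials. The values for the other members of $S_a$ are known. The quantity $-\log M$ increases by the smallest of all these values, and $N$ drops exactly when this is one of the exponentials. The other kind of step is symmetric. By lack of memory, $N$ is therefore a pure death process, with rate one per particle and clock $-\log M$, observed at stopping times. Its death times give the uniform points.
\end{proof}

In particular, $M_1<\cdots<M_{k-1}$ are the $k-1$ largest of $k$ uniform points in $[0,k]$. For the second count there are $k'$ points. Put $M_0=0$ and $\zeta_j=M_j-j$. Call the count \textbf{$(m,r)$-regular} if
$$|\zeta_j-\zeta_m|\leq\tfrac14\max(|j-m|,r),\qquad\forall\,0\leq j\leq k.$$
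Binomial tail bounds, summed over $j$, give
\begin{equation}\label{reg}
\P(\text{the count is not $(m,r)$-regular})\leq Ce^{-cr}.
\end{equation}

For $b\leq a<k$, define
$$D(a,b)=|S_b\sm S'_a|+|S'_b\sm S_a|,\qquad \Delta(a,b)=M(K_b\sm K'_a)+M(K'_b\sm K_a).$$
So $D(a,b)$ is the number of candidates on whom the counts disagree at every stage in $[b,a]$. Apply Lemma \ref{blocks}(c) from $(b,k')$ to $(b,a)$. Except with probability $Ce^{-cb}$, the points have density at least $3/4$. Then, except with probability $Ce^{-ct}$, the top interval of length $x$ contains at least $(x-t)/2$ points for all $x$ simultaneously. Adding the symmetric bound,
\begin{equation}\label{count}
\P\big(D(a,b)<\Delta(a,b)/2-t\big)\leq Ce^{-ct},\qquad 0\leq t\leq b.
\end{equation}
Lastly, a path from $(k,k')$ along the diagonal shows that
\begin{equation}\label{last}
\P\big(S_1=S'_1,\ M(1,1)\leq x\big)\leq x,
\end{equation}
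and that it is overwhelmingly likely that $N(j,j)\leq2M(j,j)+(\log k)^2$ for all $j$.

\section{A Single Count}

Let $F_m(x)=M(K_m\cap\{W_m\leq x\})$ and $Q_m=F_m^{-1}$. Since $K_m$ is convex, $F_m$ is log-concave. Hence $Q_m(2y)-Q_m(y)$ is nondecreasing in $y$. Let $P_v$ denote convolution with the centered Gaussian of variance $v$. Independence of the increments of $W$ gives
\begin{equation}\label{rec}
F_m(b_m)=M_m-M_{m-1},\qquad F_{m-1}=P_{1/(m-1)-1/m}\big(F_m-F_m(b_m)\big)_+.
\end{equation}
By induction and Jensen's inequality, for $j\geq m$,
\begin{equation}\label{sandwich}
P_vF_j-a\leq F_m\leq P_v(F_j-a)_+,\qquad v=1/m-1/j,\quad a=M_j-M_m.
\end{equation}

\subsection{The Limiting Cutoff}

Let $\tau(y)=1$ for $y\leq1$ and $\tau(y)=y\varphi(y)/\varphi(1)$ for $y\geq1$.

\begin{lemma}\label{cutoff}
\hfill
\begin{itemize}
\item[(a)] If $M_j\leq Aj$ for all $j\geq m$, then $M_m-F_m(x)\leq Am\tau(x\sqrt m)$ for all $x$. In particular, $M_{m-1}\leq Am\tau(b_m\sqrt m)$.
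\item[(b)] For fixed $\delta>0$, it is overwhelmingly likely that $|b_m\sqrt m-1|\leq\delta$ for all $k^\delta\leq m\leq k^{1-\delta}$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $H(t,x)=t^{-1}\tau(x/\sqrt t)$ is $C^1$. It solves $\partial_tH=\frac12\partial_x^2H$ where $x>\sqrt t$, and it equals $1/t$ elsewhere. Put $H_j=H(1/j,\cdot)$ and $v=1/(j-1)-1/j$. Then
$$P_v\min(H_j,j-1)\leq H_{j-1}\leq\min(P_vH_j,j-1).$$
The first inequality is the maximum principle in $\{x>\sqrt t\}$. The second holds because $H$ is a subsolution bounded by $1/t$.

Let $G_j=M_j-F_j$. Then $G_k(x)=k\Phi(-x\sqrt k)\leq H_k(x)$, and \eqref{rec} reads $G_{j-1}=P_v\min(G_j,M_{j-1})$. The first inequality now proves (a) by induction. Suppose next that $M_{j-1}\geq aj$ for all $j\geq m$, with $a\leq1$. The second inequality gives, by induction from $j=k$ and for large $k$,
$$\min(G_j(x),M_{j-1})\geq aH_j(x+k^{-1/2}\log k)-1,\qquad j\geq m.$$

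It is overwhelmingly likely that $|M_j/j-1|\leq k^{-\delta/3}$ for all $j\geq k^\delta-1$. For $m$ as in (b), the two bounds then give
$$\sup_y\big|F_m(y/\sqrt m)/m-(1-\tau(y))\big|\leq Ck^{-\delta/3}.$$
Let $u=k^{-\delta/7}$. Since $1-\tau(1+u)\sim u^2$, the value $F_m((1+u)/\sqrt m)$ exceeds both $F_m(b_m)$ and $2F_m(1/\sqrt m)$. So $b_m\sqrt m\leq1+u$, and log-concavity gives $F_m((1-\delta)/\sqrt m)\leq k2^{-\delta/u}$. It is overwhelmingly likely that every spacing $F_m(b_m)=M_m-M_{m-1}$ in our range is larger than this.
\end{proof}

\subsection{Scores Near the Cutoff}

The next three lemmas are deterministic.

\begin{lemma}\label{qg}
Let $r\geq1$. Suppose $M_m\leq3\max(m,r)$ and $M_j-M_m\leq3\max(j-m,r)$ for $j\geq m$. If $F_m(x)\leq3r$, then $F_m(x+L/m)\leq CL^2$ for all $L\geq\sqrt r$.
\end{lemma}
\begin{proof}
Let $h(L)=F_m(x+L/m)/L^2$, so $h(L)\leq3$ when $L^2\geq\max(m,r)$. Let $r\leq L^2<m$ and $j=\min(k,m+\lceil L^2\rceil)$. By \eqref{sandwich}, $f=P_{1/m-1/j}F_j$ satisfies $F_m\leq f\leq F_m+6L^2$. Also $f$ is $P_v$ of a nonnegative function for some $v\geq L^2/(2m^2)$. (If $j=k$, take $v=1/m$.) Therefore $\log f(y)+y^2/(2v)$ is convex, and
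$$f(x+L/m)^2\leq e^2f(x)f(x+2L/m).$$
Thus $h(L)^2\leq C(1+h(2L))$. Downward induction along $L,2L,4L,\ldots$ bounds $h$.
\end{proof}

Define
$$r^*(m)=\frac{\min(m,k-m)^{5/2}}{10\,m^{3/2}}.$$
This equals $m/10$ for $m\leq k/2$, and it decreases for $m\geq k/2$.

\begin{lemma}\label{profile}
Let $1\leq r\leq r^*(m)$ be an integer, let the count be $(m,r)$-regular, and let $q=Q_m(4r)$. Then $q\leq C/\sqrt m$, we have $b_j\leq q$ for $m-r<j\leq m$, and
\begin{equation}\label{prof}
F_m(q+t\sqrt r/m)\leq Cre^{ct},\qquad\forall\,t\in\R.
\end{equation}
\end{lemma}
\begin{proof}
Regularity gives $M_j\leq2j$ for $j\geq m$, and $M_m-4r\geq m/3$. So Lemma \ref{cutoff}(a) bounds $q$. For $m-r<j\leq m$, \eqref{sandwich} gives $F_j(q)\geq2r-(M_m-M_j)\geq M_j-M_{j-1}$, so $b_j\leq q$.

It suffices now to prove
\begin{equation}\label{nd}
Q_m(4r)-Q_m(2r)\leq C\sqrt r/m.
\end{equation}
Indeed, \eqref{prof} then follows from Lemma \ref{qg} for $t\geq0$ and from log-concavity for $t<0$.

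Let $\Lambda=2^{30}$ and $r_i=\Lambda^ir$. Let $J$ be the last index with $r_J\leq\min(m,k-m)/10$. Put $m_0=m$, put $m_i=m+r_i$ for $1\leq i\leq J$, and let $\ell_i=Q_{m_i}(4r_i)-Q_{m_i}(2r_i)$. The variance of $W_{m_J}$ given $K_{m_J}$ is at most $1/m$. So monotonicity and Chebyshev's inequality give
$$\ell_J\leq Q_{m_J}(0.6M_{m_J})-Q_{m_J}(0.3M_{m_J})\leq C/\sqrt m.$$

Fix $i<J$. By regularity, $a=M_{m_{i+1}}-M_{m_i}$ lies in $[r_{i+1}/2,2r_{i+1}]$. Put $x=Q_{m_{i+1}}(a)$ and $\sigma=\sqrt{r_{i+1}}/m$, so that $1/m_i-1/m_{i+1}\leq\sigma^2$. We have $F_{m_{i+1}}(x+\ell_{i+1})\geq2a$. By log-concavity, $F_{m_{i+1}}(x+32\ell_{i+1}/\Lambda)\geq(1+22/\Lambda)a$. For a large absolute constant $T$, \eqref{sandwich} and Lemma \ref{qg} at stage $m_{i+1}$ give
\begin{align*}
F_{m_i}(x+32\ell_{i+1}/\Lambda+T\sigma)&\geq\Phi(T)(1+22/\Lambda)a-a\geq4r_i,\\
F_{m_i}(x-T\sigma)&\leq Cr_{i+1}\int_T^\infty y^2\varphi(y)\,dy\leq2r_i.
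\end{align*}
Hence $\ell_i\leq32\ell_{i+1}/\Lambda+2T\sigma$. The numbers $y_i=m\ell_i/\sqrt{r_i}$ thus satisfy $y_i\leq\Lambda^{-1/3}y_{i+1}+C$. So $y_0\leq C+C(r/r_J)^{1/3}(m/r_J)^{1/2}$, which is bounded because $r\leq r^*(m)$.
\end{proof}

Call a family $\cB\subset\cP(S_m)$ \textbf{late} if $w(\cB\cap\cP(S_j))\leq(m/j)w(\cB)$ for all $j\geq m$.

\begin{lemma}\label{trim}
Under the assumptions of Lemma \ref{profile}, each of the following sets has mass at most $Cre^{-cT}$, for all $T\geq1$.
\begin{itemize}
\item[(a)] The set of $z\in K_m$ with $W_j\leq b_j-T\sqrt r/m$ for some $m-r<j\leq m$.
\item[(b)] The set of $z\in K_m\sm K_{m-r}$ with $g(\cB)>T\sqrt{w(\cB)}$, where $\cB$ is a given late family with $w(\cB)\leq r/m^2$.
\end{itemize}
\end{lemma}
\begin{proof}
The variable $R=(m/\sqrt r)\max_{m-r<j\leq m}(W_m-W_j)$ has Gaussian tails and is independent of $(W_j)_{j\geq m}$. The mass in (a) is at most $\E F_m(q+(R-T)\sqrt r/m)$, so \eqref{prof} proves (a).

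Let $X=K_m\sm K_{m-r}$, which has mass at most $2r$. The part of $X$ where $W_m>q+T\sqrt r/m$ has mass at most $\E[F_m(q+R\sqrt r/m);R>T]\leq Cre^{-cT}$. On the rest of $X$ we have $mw(\cB)W_m\leq(C+T)\sqrt{w(\cB)}$.

Now let $\xi=g(\cB)-mw(\cB)W_m$. Its variance is at most $w(\cB)$. Its covariance with $W_j$ is nonpositive for $j\geq m$ and zero for $j\leq m$. So decreasing $\xi$, with the orthogonal coordinates fixed, keeps a point in $X$. Consequently $\mu(\xi>T\sqrt{w(\cB)}\,|\,X)\leq\Phi(-T)$. Combining the two bounds and rescaling $T$ proves (b).
\end{proof}

\section{Disagreements Grow}

Call a pair of positive integers $(m,s)$ \textbf{admissible} if $10s\leq r^*(m)$. Call an admissible pair \textbf{good} if both counts are $(m,s)$-regular and $D(a,b)\geq\Delta(a,b)/2-s^{1/3}$ for $(a,b)=(m,m)$ and $(a,b)=(m-2s,m-10s)$. By \eqref{reg} and \eqref{count}, an admissible pair satisfies
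\begin{equation}\label{good}
\P\big((m,s)\text{ is not good}\big)\leq Ce^{-cs^{1/3}}.
\end{equation}

\begin{lemma}[\embolden{Growth Lemma}]\label{growth}
There is an absolute constant $s_*$ such that the following holds for every good pair $(m,s)$ with $s\geq s_*$. Let $\Gamma=(K_{m-10s}\sm K'_{m-2s})\cup(K'_{m-10s}\sm K_{m-2s})$.
\begin{itemize}
\item[(a)] If $D(m,m-2s)\geq d$ with $1\leq d\leq s$, then $D(m-2s,m-10s)\geq c\sqrt{ds}$.
\item[(b)] In the noise model, if $D(m-2s,m-10s)=0$, then
$$M(\Gamma\cap K_m\cap K'_m)\geq c\min\big(s,\sqrt{\epsilon ms}/\log k\big).$$
\end{itemize}
\end{lemma}
\begin{proof}
Note that $M(\Gamma)=\Delta(m-2s,m-10s)$. We produce mass in $\Gamma$ by translations. For a family $\cB$, let $e_\cB$ be the shortest vector that adds $w(B)/\sqrt{w(\cB)}$ to both $g_B$ and $g'_B$ for each $B\in\cB$. Then $\|e_\cB\|^2=2/(1+\rho)\leq2$. Translation by $e_\cB$ raises $Y(S)$ and $Y'(S)$ by $w(\cB\cap\cP(S))/\sqrt{w(\cB)}$, so it maps every $K_j$ and $K'_j$ into itself. Also $\langle z,e_\cB\rangle$ is $g'(\cB)/\sqrt{w(\cB)}$ plus a centered Gaussian of variance at most one that is independent of $g'$. Finally, if $\|e\|^2\leq2$, $t\geq0$ and $\langle z,e\rangle\leq T$ on $X$, then
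\begin{equation}\label{shift}
M(X+te)\geq \exp(-tT-t^2)M(X).
\end{equation}

Put $\sigma=\sqrt s/m$. For a set $A$ disjoint from $S'_m$ with $1\leq|A|\leq s$, let $\cB_A=\cP(S'_m)\sm\cP(A)$. By \eqref{weight}, $w(\cB_A)=|A|/(m(m+|A|))$, and $w(\cB_A\cap\cP(S'_j))\leq|A|/(j(j+|A|))$ for $j\geq m$. So $\cB_A$ is late for the second count. Translation by $e_{\cB_A}$ raises $W'_j$ by $\sqrt{w(\cB_A)}$ for all $j\leq m$, and it does not change $W_j$ when $A\subset S_j$.

For (a) we may exchange the counts and assume $|S_{m-2s}\sm S'_m|\geq d/2$. We use Lemma \ref{trim} with $r=10s$. Below, $T$ is a large absolute constant.

\textit{Case 1: $M(K'_m\sm K_m)\geq s/4$.} We show that $M(\Gamma)\geq cs$. By goodness, this proves (a) and contradicts the assumption of (b). If half of the mass of $K'_m\sm K_m$ lies in $K'_{m-10s}$, we are done. Otherwise, use goodness to choose $A\subset S_m\sm S'_m$ with $|A|=\lceil s/20\rceil$. By Lemma \ref{trim}, there is $X\subset K'_m\sm(K_m\cup K'_{m-10s})$ of mass at least $s/16$ on which $\langle z,e_{\cB_A}\rangle\leq T$ and $W'_j>b'_j-T\sigma$ for $m-10s<j\leq m$. Translation by a bounded multiple of $e_{\cB_A}$ moves $X$ into $K'_{m-10s}\sm K_m\subset\Gamma$. Apply \eqref{shift}.

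\textit{Case 2: $M(K'_m\sm K_m)<s/4$.} We first choose a vector $e_1$ that lowers no score, fixes $W_j$ for $j\geq m-2s$, and raises $W'_j$ by some $h\leq\sigma$ for all $j\leq m$.

For (a), take $e_1=e_{\cB_A}$ with $A\subset S_{m-2s}\sm S'_m$ and $|A|=\lceil d/2\rceil$. Then $h\geq c\sqrt d/m$. For (b), let $h=\min(\sigma,\sqrt{\epsilon/m}/\log k)$, and let $e_1$ fix $g$ and add $hmw(B)$ to $g'_B$ for $B\in\cP(S'_m)$. Then $\|e_1\|\leq1/\log k$, so $\langle z,e_1\rangle\leq1$ outside a set of mass at most one.

Let $e_2,e_3,e_4$ be the vectors associated with
$$\cB_2=\cP(S'_m)\sm\cP(S'_{m+s}),\quad \cB_3=\cP(S'_{m-2s})\sm\cP(S'_{m-s}),\quad \cB_4=\cP(S_{m-2s})\sm\cP(S'_{m-s}).$$
The family $\cB_2$ is late for the second count, with weight in $[\sigma^2/2,\sigma^2]$. The other two have weight at least $\sigma^2$, and their coordinates are independent of $K'_m\sm K'_{m-s}$. The latter set has mass between $3s/4$ and $5s/4$, so its intersection with $K_m$ has mass at least $s/2$. By Lemma \ref{trim}, this intersection has a subset $X_1$ of mass at least $s/4$ on which $\langle z,e_i\rangle\leq T$ for $1\leq i\leq4$, and
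$$W_j>b_j-T\sigma,\qquad W'_j>b'_j-T\sigma,\qquad\forall\,m-10s<j\leq m.$$
All translations below have bounded length. So the $\langle z,e_i\rangle$ stay bounded above, and \eqref{shift} loses only constant factors.

Let $X_2=X_1+T(e_3+e_4)$, a subset of $K_m\cap K'_m$ of mass at least $cs$. On $X_2$,
\begin{equation}\label{safe}
W_j>b_j,\qquad W'_j>b'_j,\qquad\forall\,m-10s<j\leq m-2s.
\end{equation}
The translation did not change $W'_j$ for $j\geq m-s$. Therefore, on $X_2$,
$$\omega(z):=\min_{m-2s<j\leq m}(W'_j-b'_j)\in(-T\sigma,0].$$
For some integer $0\leq i\leq T\sigma/h$, the part of $X_2$ with $-(i+1)h<\omega\leq-ih$ has mass at least $csh/\sigma$. Translate this part by $(ih/\sqrt{w(\cB_2)})e_2$, which adds exactly $ih$ to $\omega$. We get a set $X_3\subset K_m\cap K'_m$ of mass at least $csh/\sigma$ on which \eqref{safe} holds and $-h<\omega\leq0$.

Let $z\in X_3$. Then $z\notin K'_{m-2s}$, while $z+e_1\in K'_{m-10s}$. If $z\in K_{m-2s}$, then \eqref{safe} gives $z\in\Gamma$. If $z\notin K_{m-2s}$, then $z+e_1\notin K_{m-2s}$, so $z+e_1\in\Gamma$. By \eqref{shift}, $M(\Gamma\cap K_m\cap K'_m)\geq csh/\sigma$. This is (b). With goodness, it also gives (a).
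\end{proof}

Call the counts \textbf{separated} if $D(j,j)\geq c_0j$ for all $\sqrt k\leq j\leq k/\log k$, where $c_0$ is a small absolute constant. The \textbf{chain} of an admissible pair $(m_0,s_0)$ is the deterministic sequence
$$m_{i+1}=m_i-2s_i,\qquad s_{i+1}=\min\big(2s_i,\lfloor r^*(m_{i+1})/10\rfloor\big),$$
continued while $m_i\geq\sqrt k$.

\begin{lemma}\label{chain}
Let $k$ be large, and let $(m_0,s_0)$ be admissible with $m_0\geq k/5$ and $s_0\geq s_*$. If $D(m_0,m_0-2s_0)\geq1$ and every pair in the chain is good, then the counts are separated.
\end{lemma}
\begin{proof}
All $s_i$ are at least $\min(s_0,\lfloor\sqrt k/100\rfloor)$. Put $x_i=\min(1,D(m_i,m_i-2s_i)/s_i)$. Lemma \ref{growth}(a) gives $x_{i+1}\geq c\sqrt{x_i}$. So $x_i\geq c^2k^{-2^{-i}}$, which is bounded below once $i\geq\log_2\log k$. Since $m_{i+1}\geq0.98m_i$, this happens before stage $2k/\log k$. By then $s_i=\lfloor m_i/100\rfloor$, and the intervals $[m_i-2s_i,m_i]$ cover the required stages.
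\end{proof}

\begin{prop}\label{sep}
In the withdrawal model, the counts are separated with probability $1-O(k^{-1/3})$. In the noise model with $\epsilon\geq k^{-3}(\log k)^{10}$, separation is overwhelmingly likely.
\end{prop}
\begin{proof}
Let $s=\lceil(\log k)^4\rceil$. By \eqref{good}, it is overwhelmingly likely that every admissible pair with second coordinate at least $s$ is good. We discard the complementary event.

In the withdrawal model, let $m_0=k-\lceil k^{2/3}\rceil$. Then $r^*(m_0)\geq ck^{1/6}$, so $(m_0,s)$ is admissible. By symmetry, candidate $k$ belongs to $S_{m_0-2s}$ with probability $1-O(k^{-1/3})$. Apply Lemma \ref{chain}.

In the noise model, Lemma \ref{chain} leaves only the event that $D(m,m-2s)=0$ for all $m\in[k/5,k/2]$. Let $m$ run through the multiples of $10s$ in $[k/4,k/2]$. Consider the staircase path
$$(m,m)\to(m-10s,m)\to(m-10s,m-10s),$$
and mark its segments from $(m-10s,m)$ to $(m-10s,m-2s)$. Consider also its mirror image. On our event, $N$ never drops on a marked segment. Also $|S_m\sm S'_m|\leq2s$, so $N\geq k/5$ along both paths. By Lemma \ref{growth}(b), the marked segments of one of the two paths lose total mass at least
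$$x=c\,(k/s)\min\big(s,\sqrt{\epsilon ks}/\log k\big)\geq c(\log k)^2.$$
On that path, the death process in the proof of Lemma \ref{blocks} spends marked time at least $x/k$, at total rate at least $k/5$, without a death. This has probability at most $e^{-x/5}$.
\end{proof}

\section{The Noise Stability Exponent}

\begin{lemma}\label{alpha}
The function $\theta$ is well defined, finite and continuous on $[0,4/\pi)\times\R$. Also $\alpha\leq1$, and \eqref{bounds} holds.
\end{lemma}
\begin{proof}
The Fourier transforms of $e^{-|t|/2}$ and $\kappa(t)=1/(2\cosh(t/2))$ are $4/(1+4u^2)$ and $\pi/\cosh(\pi u)$. Since $\cosh(\pi u)\geq1+4u^2$, the kernel $e^{-|t|/2}-(4/\pi)\kappa(t)$ is positive semidefinite. Let $R,R'$ be independent processes with this covariance. Independently, let $V,V'$ be $(\pi\rho/4)$-correlated processes with covariance $(4/\pi)\kappa$. Then $(U,U')=(V+R,V'+R')$ has the required law.

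All covariances are nonnegative. By Slepian's inequality, the probability $p_T(\rho,a)$ in Definition \ref{alphadef} is supermultiplicative in $T$. So the limit exists and is finite. It is nonincreasing in $\rho$, and it is nondecreasing and convex in $a$ by Pr\'ekopa's theorem.

We have $p_T=\E h(V)h(V')$, where $h(V)=\P(U>a\text{ on }[0,T]\,|\,V)$. This is a power series in $\rho$ with nonnegative coefficients, so $\theta$ is concave in $\log\rho$. Writing $\theta(0,a)=2\lambda(a)$, hypercontractivity gives
$$\frac{2\lambda(a)}{1+\pi\rho/4}\leq\theta(\rho,a)\leq2\lambda(a).$$
Thus $\theta$ is monotone and continuous in each variable, hence continuous. The number $\lambda(a)$ is the principal Dirichlet eigenvalue of $f\mapsto(xf'-f'')/2$ on $(a,\infty)$. The positive eigenfunctions $x$ and $x^2-1$ give $\lambda(0)=1/2$ and $\lambda(1)=1$. This proves $(4-\pi\rho)/(4+\pi\rho)\leq\alpha(\rho)\leq1$.

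For $\rho=1$, write instead $U=A+R$ and $U'=A+R'$, where $A,R,R'$ are independent and $A$ has covariance $\kappa$. Then $p_T(1,1)=\E f(A)^2$, with $f(A)=\P(U>1\text{ on }[0,T]\,|\,A)$. Fix $\beta>1/\pi$, and let $L$ be $\exp(\beta\int_{-\sqrt T}^{T+\sqrt T}A_t\,dt)$ divided by its mean. Since $\int\kappa=\pi$, tilting by $L$ raises $A$ by at least $1$ on $[0,T]$ for large $T$, and $\E L^2=e^{(\pi\beta^2+o(1))T}$. By the Cauchy--Schwarz inequality,
$$p_T(1,1)\geq(\E f(A)L)^2/\E L^2\geq e^{-(2\lambda(0)+\pi\beta^2+o(1))T}.$$
Letting $\beta\downarrow1/\pi$ gives $\alpha(1)\leq1/\pi$.
\end{proof}

\begin{lemma}[\embolden{Separated Counts Become Nearly Disjoint}]\label{overlap}
Fix $0<\delta<1/4$. It is overwhelmingly likely that, if the counts are separated, then $N(j,j)\leq\delta j$ for all $k^\delta\leq j\leq k^{1-\delta}$.
\end{lemma}
\begin{proof}
Constants here may depend on $\delta$. Hold the counts fixed and work under $\mu$. Let $d=|S_m\sm S'_m|$. We first bound the variance of $Y(S'_m)$ given the entire path $W$.

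Knowing $W$ amounts to knowing $g_\emptyset$ and the sums of $g$ over the disjoint families $\mathcal L_j=\cP(S_j)\sm\cP(S_{j+1})$. So the conditional variance is at least
\begin{equation}\label{var}
\sum_j\frac{x_jy_j}{x_j+y_j},\qquad x_j=w(\mathcal L_j\cap\cP(S'_m)),\quad y_j=w(\mathcal L_j\sm\cP(S'_m)).
\end{equation}
Consider the $j<m$ for which the member of $S_{j+1}\sm S_j$ is not in $S'_m$. For these, $x_j=1/(u(u+1))$ with $u=|S_j\cup S'_m|<2m$, and $x_j+y_j\geq m^{-2}$. The $j$th term is then at least $(u-m)/(2m)^3$. As $u-m$ takes each of the values $1,\ldots,d-1$, the sum is at least $d(d-1)/(16m^3)$. Conditioning also on the coordinates in $\cP(S'_l)$, for some $l>m$, lowers the $x_j$ by a total of at most $1/l$. It therefore lowers \eqref{var} by at most $1/l$.

Choose stages $m_0>m_1>\cdots>m_J$ in $(k^{1-\delta},k^{1-\delta/2}]$ whose successive ratios exceed a large constant, with $J\geq c\log k$. By Lemma \ref{cutoff}(b) we may assume $b'_{m_i}\geq0$. For $1\leq i\leq J$, let $\xi_i=\sqrt{m_i}\,W'_{m_i}$. Let $\pi_i$ be its conditional mean given $W$ and the coordinates of $z$ in $\cP(S'_{m_{i-1}})$. By separation and the preceding paragraph, the conditional variance of $\xi_i$ is at least $c\rho^2+(1-\rho^2)(1-m_i/m_{i-1})\geq c$.

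The covariance matrix of $(\xi_i)$ has bounded norm. So does that of the martingale differences $(\xi_i-\pi_i)$, and hence that of $(\pi_i)$. Therefore $\mu(\sum\pi_i^2>C_1J)\leq k^{-2}$ for a suitable $C_1$. Outside this event, at least half of the indices have $\pi_i\leq\sqrt{2C_1}$. At each such index, the conditional probability of $\xi_i>0$ is at most $1-c$. Since $K_j$ is determined by $W$, we get
$$M(j,j)\leq k^{-1}+(1-c)^{J/2}M_j,\qquad j\leq k^{1-\delta}.$$
It is overwhelmingly likely that $M_j\leq2j$ and $N(j,j)\leq2M(j,j)+(\log k)^2$ for all $j\geq k^\delta$. The lemma follows.
\end{proof}

\begin{prop}\label{exponent}
In either model, suppose $\rho\to\rho_0$ as $k\to\infty$. Then
$$\P(S_1=S'_1,\ \text{the counts are separated})\leq k^{-\alpha(\rho_0)+o(1)},\qquad \P(S_1=S'_1)\geq k^{-\alpha(\rho_0)+o(1)}.$$
\end{prop}
\begin{proof}
Under $\mu$, each of the sequences $\sqrt m\,W_m$ and $\sqrt m\,W'_m$ has the law of $(U_{\log m})$. Their cross covariance is
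\begin{equation}\label{cross}
\frac{\rho\sqrt{ml}}{|S_m\cup S'_l|},\qquad\text{while}\qquad \kappa(\log m-\log l)=\frac{\sqrt{ml}}{m+l}.
\end{equation}

\textit{Upper bound.} Fix a small $\delta>0$. Assume separation and the conclusions of Lemmas \ref{cutoff}(b) and \ref{overlap}. For $m,l\in[k^\delta,k^{1-\delta}]$, we have $|S_m\cap S'_l|\leq\delta\max(m,l)$, so $|S_m\cup S'_l|\geq(1-\delta)(m+l)$. Take $(U,U')$ with parameter $\rho_0+2\delta<4/\pi$. For large $k$, Slepian's inequality gives
$$\mu(K_1\cap K'_1)\leq\P\big(U_{\log m},\,U'_{\log m}>1-\delta,\ \forall\,k^\delta\leq m\leq k^{1-\delta}\big).$$
It is overwhelmingly likely that neither process moves by $\delta$ between consecutive sampling times. Hence
$$M(1,1)\leq k^{1-(1-2\delta)\theta(\rho_0+2\delta,\,1-2\delta)+o(1)}.$$
Apply \eqref{last} and let $\delta\to0$.

\textit{Lower bound.} Run both counts to the end with candidate $1$ immune, and use hats for these counts. They do not depend on $Z_1$. Candidate $1$ wins both actual counts exactly when $Z_1\in\hat K_1\cap\hat K'_1$. By symmetry,
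$$\P(S_1=S'_1)=k'\,\E\,\mu(\hat K_1\cap\hat K'_1).$$
The recursion \eqref{rec} and Lemma \ref{cutoff}(a) hold for each immune count. As in Lemma \ref{blocks}, $\hat M_j$ is the $j$th smallest of $k-1$ uniform points in $[0,k]$, with $k'-1$ points for the second count.

Given $\eta>0$, there are therefore $A$ and $L\geq1/\eta$, independent of $k$, such that with probability at least $1/2$ both counts satisfy
$$1/A\leq\hat M_j\leq Aj\quad\forall\,j\geq1,\qquad |\hat M_j/j-1|\leq\eta\quad\forall\,j\geq L.$$
For $\eta$ small in terms of $\delta$, Lemma \ref{cutoff}(a) then bounds $\sqrt m\,\hat b_m$ and $\sqrt m\,\hat b'_m$ by $1+\delta$ for $m>L$, and by a constant $C_\delta$ for $m\leq L$. The union in \eqref{cross} never has more than $m+l$ elements. Use Slepian's inequality once to compare with $(U,U')$, and once to split off the stages $m\leq L$. This gives
$$\mu(\hat K_1\cap\hat K'_1)\geq c_\delta\,k^{-\theta((\rho_0-\delta)_+,\,1+\delta)+o(1)}.$$
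Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a),(b)]
Combine Propositions \ref{sep} and \ref{exponent}. In (b), the error $O(k^{-1/3})$ is negligible because $\alpha(1)\leq1/\pi<1/3$.
\end{proof}

\section{The Threshold}

We now work in the noise model. We begin with the upper bound on the probability that the winner changes.

\begin{lemma}\label{round}
Let $m\geq2$ and $\epsilon m\leq1/2$. The probability that $Y_i(S_m)$ and $Y'_i(S_m)$ are minimized over $i\in S_m$ by different candidates is at most $C\sqrt{\epsilon m}$.
\end{lemma}
\begin{proof}
Let $\nu=\rho^{-1}\sqrt{2(1-\rho^2)/m}$, so $m\nu\leq C\sqrt{\epsilon m}$. Given all the $Y_i$, the probability is at most $\sum_{i\in S_{m-1}}\Phi(-(Y_i(S_m)-b_m)/\nu)$. By Lemma \ref{blocks}(b), its mean is at most
$$\E\,\frac m{M_{m-1}}\int_0^\infty\partial_xF_m(b_m+x)\,\Phi(-x/\nu)\,dx.$$
The function $F_m$ is $P_v$ of a nonnegative nondecreasing function, with $v=1/(m(m+1))$. As $\varphi(y)\leq C\Phi(y+1)$, we get $\partial_xF_m(x)\leq CmF_m(x+1/m)$. Let $R$ be the least positive integer for which the count is $(m,R)$-regular. Lemma \ref{qg} gives $F_m(b_m+x+1/m)\leq C(R+m^2x^2)$, so the integral is at most $Cm\nu R$. Now $\E R^3\leq C$ by \eqref{reg}. Also $\E(m/M_{m-1})^{3/2}\leq C$, since $M_{m-1}/k$ has the $\mathrm{Beta}(m,k+1-m)$ law. Apply H\"older's inequality.
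\end{proof}

For the lower bound, we show that counts with only brief disagreements often coincide, and that coinciding counts have a chance of order $\sqrt{\epsilon k}$ to part for a long time. In the next three lemmas, $k/4\leq m\leq k/2+2$, and $k$ is large in terms of the other parameters.

\begin{lemma}\label{tight}
For every integer $r\geq1$ and every $\eta>0$ there is $T$ such that the following holds with probability at least $1-\eta-Ce^{-cr}$. With $q=Q_m(4r)$, for all $S_{m-r}\subset S\subset S_m$,
$$Y_i(S)\geq q-T/m\quad\forall\,i\in S_m,\qquad Y_a(S)\leq q+T/m\quad\forall\,a\in S_m\sm S_{m-r}.$$
\end{lemma}
\begin{proof}
Let $R_i=m\max_S|Y_i(S)-Y_i(S_m)|$. Each of the $2^r$ sets $S$ arises by deleting the candidates eliminated in a prescribed subset of the next $r$ rounds. Each deletion adds to $Y_i$ only coordinates not yet used by the first count. By Lemma \ref{blocks}(a), $R_i$ has Gaussian tails given $\cH_{m,k}$, with constants depending on $r$.

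Call $i\in S_m$ exceptional if $Y_i(S_m)<q-T/(2m)$, or if $R_i>T/2$ and $Y_i(S_m)\leq q+R_i/m$. Restrict to the event that \eqref{prof} holds and $M_m\geq m/2$, which belongs to both $\cF_{m,k}$ and $\cH_{m,k}$. By Lemma \ref{blocks}(b), the expected number of exceptional candidates on this event tends to zero as $T\to\infty$, uniformly in $k$. If the count is $(m,r)$-regular, every $a\in S_m\sm S_{m-r}$ is eliminated with score at most $q$. If in addition no candidate is exceptional, both inequalities follow.
\end{proof}

Call stage $m$ \textbf{$\ell$-quiet} if $D(j,j-\ell)=0$ for all $m-\ell-1\leq j\leq m$.

\begin{lemma}[\embolden{Merging}]\label{merge}
For all $\ell$ and $\eta>0$ there is $\eta'>0$ with the following property. If $m$ is $\ell$-quiet with probability at least $\eta$, then $\P(S_j=S'_j)\geq\eta'$ for some $j\in[m-\ell-2,m]$.
\end{lemma}
\begin{proof}
Let $I=S_m\cap S'_m$. Obtain $I^-$ from $I$ by deleting the first member of $I$ that each count eliminates. Then $I^-$ is $\cH_{m,m}$-measurable. If $m$ is $\ell$-quiet, then $|I|\geq m-\ell$, and $I^-$ contains $S_{m-2\ell-1}$ and $S'_{m-2\ell-1}$. By Lemma \ref{tight} with large $r$, there is $T$ such that the following event $\mathcal A$ has probability at least $\eta/2$: we have $|I|\geq m-\ell$,
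$$Y_a(S)\leq Y_i(S)+2T/m,\qquad\forall\,I^-\subset S\subset S_m,\ a\in S\sm I^-,\ i\in I^-,$$
and the same holds for the second count.

Let $\cB=\cP(I^-)\sm\cP(I)$, and subtract $4Te_\cB$ from $Z_a$ for each $a\in(S_m\cup S'_m)\sm I^-$. This changes no score on a superset of $I$. On each of the sets $S$ above that does not contain $I$, it lowers the scores of these candidates by more than $2T/m$, since $w(\cB\cap\cP(S))\geq m^{-2}$ and $w(\cB)\leq3m^{-2}$. So, on the translate of $\mathcal A$, both counts reach $I^-$.

Given $\cH_{m,m}$, this is a Gaussian translation of length bounded in terms of $\ell$ and $T$. By the Cauchy--Schwarz inequality, the translate has conditional probability at least $c_{\ell,T}\P(\mathcal A\,|\,\cH_{m,m})^2$. Take expectations.
\end{proof}

\begin{lemma}[\embolden{Parting}]\label{seed}
For every $\eta>0$ there is $c_\eta>0$ with the following property. If $\epsilon\leq k^{-2}$, $m\leq k/2$ and $\P(S_{m+2}=S'_{m+2})\geq\eta$, then the event
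$$\mathcal E_m=\{S_{m+1}=S'_{m+1},\ S_j\neq S'_j\ \forall\,j\in[m-k/1000,m]\}$$
has probability at least $c_\eta\sqrt{\epsilon k}$.
\end{lemma}
\begin{proof}
We choose $r$, then $s_0$, then $T$, each large in terms of $\eta$ and the earlier choices. Let $\ell=2s_0+2$, $q=Q_{m+2}(4\ell)$ and $q'=Q'_{m+2}(4\ell)$. Let $\mathcal T$ be the event that:
\begin{itemize}
\item[(i)] $S_{m+1}=S'_{m+1}$ and $S_m\neq S'_m$.
\item[(ii)] $\Delta(m,m)\leq3r$, and both counts satisfy $|\zeta_m|\leq m/1000$ and $|\zeta_j-\zeta_m|\leq3r+(j-m)/100$ for $j\geq m$.
\item[(iii)] The candidate $a\in S_m\sm S'_m$ has $Y_a(S_m)\geq q+10\sqrt\ell/m$, or the same holds with the counts exchanged.
\end{itemize}
This event belongs to both $\cF_{m,m}$ and $\cH_{m,m}$.

\textit{Step 1: $\P(\mathcal T)\geq c_\eta\sqrt{\epsilon k}$.} Let $a$ minimize $Y_i(S_{m+2})$ over $i\in S_{m+1}$. Let $\beta$ and $\beta'$ be the minima of $Y_i(S_{m+1})$ and $Y'_i(S_{m+1})$ over $i\in S_{m+1}\sm\{a\}$. Let $u$ and $u'$ be the increments of $Y_a$ and $Y'_a$ from $S_{m+2}$ to $S_{m+1}$. Put $x=Y_a(S_{m+1})-\beta$ and $x'=Y'_a(S_{m+1})-\beta'$. With probability at least $\eta/2$, all of the following hold.
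\begin{itemize}
\item $S_{m+2}=S'_{m+2}$ and $S_{m+1}=S'_{m+1}$. This uses Lemma \ref{round}.
\item $\Delta(m+1,m+1)\leq r$, and both counts have $|\zeta_{m+1}|\leq m/2000$ and $|\zeta_j-\zeta_{m+1}|\leq r+(j-m)/100$ for $j>m$. This uses \eqref{count} and binomial tail bounds.
\item $F_{m+1}(\beta)\leq r$ and $F'_{m+1}(\beta')\leq r$. Indeed, $\beta$ is at most the second smallest score, and $F_{m+1}$ maps the scores to uniform points in $[0,M_{m+1}]$.
\item $|Y_a(S_{m+2})-\beta|\leq2T/m$, $\beta\geq q-T/m$ and $\beta'\geq q'-T/m$. This is Lemma \ref{tight} at stage $m+2$.
\item $|u-u'|\leq1/m$ and $|x-x'|\geq T^{-1}\sqrt{\epsilon/m}$. For the latter, condition on everything except the $\tilde g$ coordinates of $a$. Then $x-x'$ is Gaussian with variance $(1-\rho^2)/(m+1)$.
\end{itemize}
These conditions are determined by $\cH_{m+2,m+2}$, the increments of the other candidates, and $u-u'$. Given these data, $u+u'$ is a centered Gaussian with variance of order $m^{-2}$. It moves $x$ and $x'$ together, and it gives them opposite signs on an interval of length $2|x-x'|$ with an endpoint within $(4T+1)/m$ of zero. So, with conditional probability at least $c_\eta\sqrt{\epsilon m}$, exactly one count eliminates $a$.

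Then (i) holds. So does (ii), because $b_{m+1}\leq\beta$ and $b'_{m+1}\leq\beta'$. In the count that keeps $a$, its next increment is Gaussian given $\cH_{m+1,m+1}$. With probability bounded below, this increment exceeds $(T+10\sqrt\ell)/m$, which gives (iii).

\textit{Step 2: $\P(\mathcal E_m\,|\,\mathcal T)\geq1/2$.} Condition on $\cF_{m,m}$, on the event $\mathcal T$. For $j\leq m$ we have $N(j,m)\in\{j-1,j\}$ and $0\leq M_j-M(j,m)\leq3r$. By Lemma \ref{blocks}(c) and (ii), the quantity
$$R=\max_{0\leq j\leq k}\big(|\zeta_j-\zeta_m|-|j-m|/100\big)$$
exceeds $6r+t$ with probability at most $Ce^{-ct}$, and likewise for the second count. If $R\leq s/10$, then the count is $(m',s)$-regular whenever $|m'-m|\leq2s$. The proof of \eqref{count} also applies conditionally at stages at most $m$, with $t+3r$ in place of $t$ inside the probability.

The chain of $(m,s_0)$ has $s_i=2^is_0$ and $m-m_i\leq2s_i$, up to the first index with $s_i\geq k/2000$. So, for large $s_0$, with probability at least $0.9$ given $\mathcal T$, all these pairs are good and both counts are $(m+2,\ell)$-regular. Lemma \ref{profile} then gives $b_j\leq q$ and $b'_j\leq q'$ for $m-2s_0<j\leq m$.

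Suppose the first alternative in (iii) holds, the other being symmetric. By Lemma \ref{blocks}(a), $Y_a(S_j)$ is a martingale for $(\cH_{j,m})_{j\leq m}$ until $a$ is eliminated. Its variance over $2s_0$ rounds is at most $2\ell/m^2$. So it falls by $10\sqrt\ell/m$ with probability at most $0.02$. Outside these exceptional events, $D(m,m-2s_0)\geq1$, and Lemma \ref{growth}(a) along the chain gives $\mathcal E_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
For the upper bound, we may assume $\epsilon\leq k^{-3}$ and sum Lemma \ref{round} over $m$.

Now let $\epsilon k^3\to\infty$. The quantity $\Stab_k(\epsilon)$ is a power series in $\rho$ with nonnegative coefficients, so it is nonincreasing in $\epsilon$. We may thus assume $\epsilon\leq k^{-2}$. At most $1000$ of the events $\mathcal E_m$ can occur together. By Lemma \ref{seed}, for each $\eta'>0$, only $O(1/\sqrt{\epsilon k})=o(k)$ stages $j\in[k/4,k/2]$ have $\P(S_j=S'_j)\geq\eta'$.

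Fix $\eta>0$ and an even $\ell\geq2s_*$. By Lemma \ref{merge}, for large $k$ some $m\in[k/3,k/2]$ is $\ell$-quiet with probability less than $\eta$. Apply Lemma \ref{chain} and \eqref{good} to the chains of $(j,\ell/2)$ for $m-\ell-1\leq j\leq m$. The counts are separated with probability at least $1-\eta-C\ell e^{-c\ell^{1/3}}-o(1)$. Since $\eta$ and $\ell$ are arbitrary, Proposition \ref{exponent} gives $\Stab_k(\epsilon)\to0$.

It follows, using $\Stab_k(1)=1/k$ for bounded $k$, that $\Stab_k(\min(1,Lk^{-3}))\leq1/2$ for an absolute constant $L$ and all $k$. Write $p(\phi)=1-\Stab_k(1-\cos\phi)$. Splitting a rotation of $(g,\tilde g)$ into $j$ equal parts gives $p(\phi)\leq j\,p(\phi/j)$, as in \cite{ko}. With monotonicity, this proves the lower bound.
\end{proof}

\section{Other Variants}

\begin{prop}[\embolden{Polynomially Many Voters}]\label{finite}
If $n\geq k^{50}$, then $|\Stab_{k,n}(\epsilon)-\Stab_k(\epsilon)|$ and $|\Keep_{k,n}-\Keep_k|$ are $O(k^{-3/2})$, uniformly in $\epsilon$. Hence Theorem \ref{main}(a),(b) holds for such $n$.
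\end{prop}
\begin{proof}
Let $x$ be the vector of all centered tallies in both elections, divided by $\sqrt n$. The two counts read at most $2k^2$ coordinates of $x$, adaptively. Add an independent $N(0,\eta^2)$ error to each reading, with $\eta=k^{-6}$. Let $\Psi(x)$ be the probability of some event determined by the readings.

The likelihood ratio of the readings under $x+tv$ and under $x$ is $\exp(tH-t^2V/2)$. Here $H$ is a sum of conditionally Gaussian martingale differences with total conditional variance $V\leq2k^2\|v\|_\infty^2/\eta^2$. So the third derivative of $\Psi$ in direction $v$ is at most $C(k\|v\|_\infty/\eta)^3$ in absolute value. Replace the ballots one at a time by Gaussian vectors with the same covariance. These have at most $k2^{k+1}$ coordinates, so their sup norm has third moment $O(k^{3/2})$. By Taylor's theorem, $\E\Psi$ changes by at most $Ck^{9/2}\eta^{-3}n^{-1/2}\leq Ck^{-2}$.

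Apply this to the event that the winners agree, and to the event that two readings in one round differ by at most $2\eta\log k$. In the Gaussian model, each such difference contains a new Gaussian increment with standard deviation at least $1/k$. So the second event has probability $O(k^4\eta\log k)$ in both settings. Outside it, the errors alter no elimination unless one of them exceeds $\eta\log k$ in absolute value, and that has probability $O(k^{-2})$.
\end{proof}

\begin{remark}
Coombs' method repeatedly eliminates the candidate with the most last-place votes until one remains. Its tallies are those of the reversed ballots, and $(Y,Y')$ has the same law as $(-Y,-Y')$. So Theorem \ref{main} holds for Coombs' method as well, with the same function $\alpha$.
\end{remark}

\begin{prob}
Find the value of $\alpha(1)$, which we have only placed in $[0.120,0.319]$. Determine how slowly $n$ may grow with $k$ in Theorem \ref{inf2}.
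\end{prob}

\end{document}
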